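# Large deviations for Gaussian determinantal processes: condensation on simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Rigollet estimate the scattering matrix of a Gaussian determinantal process by a matrix $\hat\Sigma$ built from the pairs of points at distance less than $r$, and they ask for the large deviations of its spectrum. We answer this question in every fixed dimension $d\ge2$, as the expected sample size $n$ grows, with $r$ constant or diverging as $n^{o(1)}$. We prove a large deviation principle for $\hat\Sigma$ at each scale above that of the central limit theorem, up to order one. Its rate function describes a competition between Gaussian fluctuations and dense droplets of points. In the isotropic model we find the exact logarithmic lower tail of every eigenvalue. Conditionally on a downward deviation of order one of the $j$th smallest eigenvalue, points condense on the vertices of a regular $j$-simplex, one of which may share its points with its mirror image.

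For constant $r$, upward deviations of order one obey a weak large deviation principle with speed $n$. Our main tool shows that the free energy of a Lipschitz functional of a determinantal process is Lipschitz in the kernel, for the trace norm. It also gives a large deviation principle for bounded local statistics of every determinantal process with a Hermitian convolution kernel. As an application, we obtain exact error exponents for spectral methods in the spiked model, at fixed signal strength and with $r\to\infty$.

**Significance.** Repulsion is expected to make a sample regular and its statistics stable. We show that a natural estimator of directionality nevertheless fails, when it fails badly, because a vanishing fraction of the points pile up. We compute how likely this is and show that discounting crowded points makes failure much rarer.

---

A statistical procedure is judged by how rarely it fails as well as by its typical accuracy. For independent data, large deviation theory gives the probability of failure and identifies its cause. Much less is available for determinantal point processes (DPPs), which are standard models of repulsive data [2]. Ghosh and Rigollet [1] introduced a spectral method for finding directionality in one realization of a Gaussian DPP. They bounded the variance of their estimator and left its spectrum and large deviations as an open problem.

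For geometric statistics of DPPs with rapidly decaying kernels, central limit theorems are known [3, 4], as are moderate deviations in a restricted range [5]. Concentration inequalities hold for Lipschitz functionals [6], but sums over pairs are not Lipschitz. Sharp large deviation results mainly concern linear statistics and point counts [7, 8].

The Poisson case is better understood. There is a general theory at volume order [10, 11], and Chatterjee and Harel [9] showed that an excess of edges in a random geometric graph is produced by a single clique. These arguments rely on the independence of disjoint regions.

In this paper we determine the large deviations of the estimator of [1] in fixed dimension. The competition between a Gaussian bulk and a localized excess goes back to Nagaev's work on independent sums [12]. Here the cost of the excess comes from the determinantal structure, and its shape depends on which eigenvalue is forced to deviate. In place of independence, we use a comparison inequality between DPPs. Continuity in the trace norm was studied at the level of couplings by Lyons and Thom [13], and our inequality provides it at the exponential scale.

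## Gaussian determinantal processes

The Gaussian determinantal process (GDP) with scattering matrix $\Sigma$ is the point process $X$ on $\mathbb R^d$ with correlation functions $\rho_k(x_1,\dots,x_k)=\det[\Phi(x_i-x_j)]$, where
$$\Phi(z)=\exp\big(-\tfrac12z^\top\Sigma^{-1}z\big),\qquad\det(2\pi\Sigma)=1 .$$
It is observed in the ball $B(R)$, which contains $n=|B(R)|$ points on average. Put $F(z)=zz^\top\mathbf 1\{\|z\|<1\}$. The estimator of [1] is
$$\hat\Sigma=\frac{|B(1)|r^{d+2}}{d+2}I_d-\frac{r^2}{|B(R-r)|}\,T,\qquad T=\sum_{x\in X\cap B(R-r)}\ \sum_{y\in X}F\Big(\frac{x-y}r\Big).$$
Its mean is $\Sigma_r=\int_{\|z\|<r}zz^\top\Phi(z)^2\,dz$, which tends to $2^{-d/2-1}\Sigma$ as $r\to\infty$. This scalar factor is omitted in [1] and does not affect eigenvectors.

**Throughout, $d\ge2$ and $\Sigma$ are fixed, $n\to\infty$, and either $r$ is constant, or $r\to\infty$ with $r=n^{o(1)}$.** This includes the choice $r\asymp\sqrt{\log n}$ of [1].

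We write $\preceq$ for the semidefinite order and $\langle H,S\rangle=\operatorname{tr}(HS)$. A sequence $S_n$ satisfies the large deviation principle (LDP) with speed $v$ and rate $I$ if $v^{-1}\log\mathbb P(S_n\in\mathcal S)$ is asymptotically at least $-\inf_{\mathcal S}I$ for open $\mathcal S$, and at most $-\inf_{\mathcal S}I$ for closed $\mathcal S$. The LDP is *weak* if the upper bound is asserted only for compact sets. A rate is *good* if its sublevel sets are compact.

## Large deviations

### Two mechanisms

The estimator can deviate through a small change spread over the whole window. This is governed by
$$V(H)=\lim_{n\to\infty}\frac{n}{r^{2d+4}}\operatorname{Var}\langle H,\hat\Sigma\rangle,\qquad Q(G)=\sup_H\big\{\langle H,G\rangle-\tfrac12V(H)\big\}.\tag{1}$$
The form $V$ is positive definite for constant $r$, and is a positive multiple of $(\operatorname{tr}H)^2$ when $r\to\infty$ (Lemma 4 in the supporting information, SI).

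It can also deviate through a *droplet*: $k$ points in a region of diameter $O(r)$, which create of order $k^2$ pairs. To leading order, the logarithmic cost of a droplet depends neither on its shape nor on $\Sigma$ (Lemma 3 in SI). It equals
$$\Lambda(k)=\frac{(d!)^{1/d}}{d+1}\,k^{1+1/d}\log(1+k).$$
We describe the shape by a finitely supported measure $\mu$ of mass $|\mu|$, and put $\mathcal T(\mu)=\iint F(x-y)\,d\mu(x)d\mu(y)$. The cost of producing a matrix $A\succeq0$ with finitely many droplets is
$$J(A)=\inf\Big\{\sum_s|\mu_s|^{1+1/d}:\ \sum_s\mathcal T(\mu_s)\succeq A\Big\}.$$
Let $\gamma=\frac{d+1}{2d}$. If $P$ is an orthogonal projection of rank $j\geq1$, then $J(sP)=((j+1)s)^\gamma$ (Lemma 6 in SI).

### The matrix

For a deviation of size $t=t_n>0$, the two mechanisms have speeds
$$v_G=\frac{nt^2}{r^{2d+4}},\qquad v_D=\Lambda\Big(\frac{\sqrt{nt}}r\Big).$$
Call $t$ *admissible* if $t=O(1)$ and $v_G\to\infty$. Let $v=\min(v_G,v_D)$. After passing to a subsequence, $v_G/v\to g$ and $v_D/v\to h$ in $[1,\infty]$. Our main result (Theorem 8 in SI) is that $(\Sigma_r-\hat\Sigma)/t$ satisfies the LDP with speed $v$ and good rate
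$$I(S)=\min_{A\succeq0}\big\{g\,Q(S-A)+h\,J(A)\big\},\tag{2}$$
with the convention $\infty\cdot0=0$. In particular, for every $\Sigma$ and every fixed $t>0$,
$$-\log\mathbb P\big(\|\hat\Sigma-\Sigma_r\|_{\rm op}\ge t\big)\sim\Lambda\big(\sqrt{2nt}/r\big).\tag{3}$$

### The spectrum

Suppose that $2\pi\Sigma=I_d$, so that $\Sigma_r=\sigma_rI_d$ for a scalar $\sigma_r$. Let $\hat\lambda_1\le\dots\le\hat\lambda_d$ be the eigenvalues of $\hat\Sigma$. Put $\tau_j=r^{2d+4}V(P/j)$, where $P$ is any projection of rank $j$. For every admissible $t$ (Theorem 9 in SI),
$$-\log\mathbb P\big(\hat\lambda_j\le\sigma_r-t\big)\sim\min_{0\le s\le t}\Big\{\frac{n(t-s)^2}{2\tau_j}+\Lambda\Big(\frac{\sqrt{(j+1)ns}}r\Big)\Big\}.\tag{4}$$
For constant $r$, this tail ceases to be Gaussian at
$$t\asymp n^{-\frac{d-1}{3d-1}}(\log n)^{\frac{2d}{3d-1}}.$$
The transition is discontinuous: in the limit, the optimal ratio $s/t$ jumps from $0$ to $2(d-1)/(3d-1)$.

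The upper tails have no such transition. If $t$ is admissible, $t\to0$ and $r=t^{-o(1)}$, then
$$-\log\mathbb P\big(\hat\lambda_{d+1-j}\ge\sigma_r+t\big)\sim\frac{nt^2}{2\tau_j}.\tag{5}$$

The factor $j+1$ in (4) counts the vertices of a simplex. When $v_D=o(v_G)$, conditioning on $\hat\lambda_j\le\sigma_r-t$ makes about $\sqrt{(j+1)nt}/r$ points gather in equal shares at the vertices of a regular $j$-simplex of side $r$. One vertex may split its share with its mirror image in the opposite face (Theorem 11 in SI).

### Deviations of volume order

Droplets can only decrease $\hat\Sigma$, and increasing it is much more expensive. For constant $r$, the matrix $\hat\Sigma$ satisfies a weak LDP with speed $n$, whose convex rate vanishes exactly on $\{S\preceq\Sigma_r\}$ (Theorem 12 in SI). This rests on an LDP for all bounded local statistics of any DPP with a Hermitian convolution kernel (Theorem 2 in SI). No decay rate is required of the kernel, and projection kernels are allowed.

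## The spiked model

In this section $r\to\infty$. The spiked model of [1] is
$$2\pi\Sigma=(1+\lambda)uu^\top+(1+\lambda)^{-1/(d-1)}(I_d-uu^\top),\qquad\|u\|=1,$$
and we keep $\lambda>0$ fixed. Let $\mathbb P_u$ be its law and $\mathbb P_0$ the isotropic law. Under $\mathbb P_0$, the eigenvalues of $\Sigma_r$ tend to $s_0=2^{-d/2-1}/(2\pi)$. Under $\mathbb P_u$, they tend to $s_1=(1+\lambda)s_0$ and $s_2=(1+\lambda)^{-1/(d-1)}s_0$. The following statements form Corollary 10 in SI.

### Detection

Consider the test that rejects isotropy when $\|\hat\Sigma\|_{\rm op}>\kappa$, for a fixed $\kappa\in(s_0,s_1)$. Its errors satisfy
$$-\log\mathbb P_0(\text{reject})\sim\Lambda\Big(\frac{\sqrt{2n(\kappa+s_0)}}r\Big),\qquad-\log\mathbb P_u(\text{accept})\sim\Lambda\Big(\frac{\sqrt{2n(s_1-\kappa)}}r\Big).\tag{6}$$
The sum $\kappa+s_0$ appears because false alarms come from a large negative eigenvalue.

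### Estimation

Let $\hat u$ be an eigenvector for the largest eigenvalue of $\hat\Sigma$. For fixed $\varphi\in(0,\pi/2)$, the angle between the lines spanned by $\hat u$ and $u$ satisfies
$$-\log\mathbb P_u\big(\measuredangle(\hat u,u)\ge\varphi\big)\sim\Lambda\Big(\frac1r\sqrt{2n(s_1-s_2)\sin\big(\min(2\varphi,\pi/2)\big)}\Big).\tag{7}$$

The exponents in (6) and (7) are $n^{\gamma+o(1)}$, with $\gamma\le3/4$. They can be improved by trimming. Call $x\in X$ *crowded* if $B(x,r)$ contains more than $M$ observed points, and define $T^M$ and $\hat\Sigma^M$ by omitting the crowded $x$ from the outer sum. For fixed $t>0$ and $\varepsilon\in(0,1/5)$, with $M=\lceil n^\varepsilon\rceil$ and $n$ large,
$$\mathbb P\big(\|\hat\Sigma^M-\Sigma_r\|_{\rm op}\ge t\big)\le\exp(-n^{1-5\varepsilon}).\tag{8}$$

## Conclusion

In fixed dimension, rare behavior of $\hat\Sigma$ is explained by a diffuse change of the point pattern together with finitely many droplets. Several questions remain. We evaluated $J$ in closed form only on multiples of projections, and the rate at volume order is not explicit. Our estimates are not uniform in $d$. Finally, the cost $\Lambda$ reflects the smoothness of the Gaussian kernel, and rougher kernels may lead to other droplet shapes.

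---

# Supporting Information

## 1. Preliminaries

Let $X(D)$ be the number of points in $D$. For matrices, $\|\cdot\|$ is the Frobenius norm, and for operators, $\|\cdot\|_1$ is the trace norm. Constants $c,C>0$ do not depend on $n$. A function of configurations is *$L$-Lipschitz* if adding a point changes it by at most $L$.

We use the theorems of Cramér, Varadhan, Bryc and Gärtner–Ellis [20], and four facts about DPPs with Hermitian kernels.

**(F1)** By Fischer's inequality, $\rho_{k+l}(\mathbf x,\mathbf y)\le\rho_k(\mathbf x)\rho_l(\mathbf y)$. For a GDP it follows that $\rho_k\le1$ and $\mathbb E\binom{X(D)}k\le|D|^k/k!$.

**(F2)** For disjoint sets $D_i$ and nondecreasing $f_i\ge0$, we have $\mathbb E\prod f_i(X(D_i))\le\prod\mathbb Ef_i(X(D_i))$ [16, 18].

**(F3)** If $P\preceq P'$ are finite-rank projections, their DPPs can be coupled so that $X\subset X'$ [16, 17]. The cardinalities of $X$ and $X'$ equal the ranks.

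**(F4)** For disjoint $D_i$, $k=\sum k_i$ and $f\ge0$, the Palm versions $X^{\mathbf x}$ satisfy
$$\mathbb E\Big[f(X)\prod_i\binom{X(D_i)}{k_i}\Big]=\frac1{\prod k_i!}\int_{\prod D_i^{k_i}}\rho_k(\mathbf x)\,\mathbb Ef(X^{\mathbf x})\,d\mathbf x .$$
For almost every $\mathbf x$ with $\rho_k(\mathbf x)>0$, one can obtain $X^{\mathbf x}$ from $X$ by deleting at most $k$ points and adding $x_1,\dots,x_k$. The case $k=1$ is proved in [19]. It can be iterated because reduced Palm versions are again DPPs with Hermitian kernels [7].

## 2. Stability of the free energy

**Lemma 1.** *Let $K,K'$ be trace-class operators on $L^2(D)$, $D\subset\mathbb R^d$, with $0\preceq K,K'\preceq I$. If $f$ is $L$-Lipschitz, then*
$$\big|\log\mathbb E_Ke^f-\log\mathbb E_{K'}e^f\big|\le3e^{2L}\|K-K'\|_1 .$$

*Proof.* By Möbius inversion, $e^{f(X)}=\sum_{Y\subset X}b(Y)$ with $|b(Y)|\le e^{f(\emptyset)}(1+e^L)^{|Y|}$. Let $b_m$ denote multiplication by $b$ on antisymmetric functions of $m$ variables, and set
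$$\Psi(K)=\sum_{m\ge0}\operatorname{tr}(b_m\wedge^mK).$$
Since $\|\wedge^mK\|_1\le\|K\|_1^m/m!$, this is an entire function on the trace class. It equals $\mathbb E_Ke^f$ when $0\preceq K\preceq I$, and it is affine along every rank-one direction. By continuity we may assume that $K$ and $K'$ have finite rank.

Let $\partial_\phi$ be the derivative in the direction $\phi\phi^*$, where $\|\phi\|=1$. We claim that
$$|\partial_\phi\Psi(K)|\le3e^{2L}\Psi(K).\tag{S1}$$

First let $K=P$ be a projection. If $P=0$, the derivative is $\Psi(\phi\phi^*)-\Psi(0)$ and the claim is clear. Otherwise choose unit vectors $\phi_1\in\operatorname{ran}P$ and $\phi_2\in\ker P$ whose span $E$ contains $\phi$, and put $P_0=P-\phi_1\phi_1^*$.

For an operator $Z$ on $E$, the Cauchy–Binet formula shows that $\Psi(P_0+Z)$ is an affine function of $Z$ plus $\beta\det Z$. Evaluating at diagonal $Z$ gives
$$\beta=\Psi(P+\phi_2\phi_2^*)-\Psi(P)-\Psi(P_0+\phi_2\phi_2^*)+\Psi(P_0).$$
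It follows that
$$\partial_\phi\Psi(P)=\Psi(P_0+\phi\phi^*)-\Psi(P_0)+\beta|\langle\phi,\phi_2\rangle|^2 .$$
Every argument of $\Psi$ here is a projection reached from $P$ by adding or removing one dimension at most twice. By (F3), all these values lie in $[0,e^{2L}\Psi(P)]$. This proves (S1) for projections.

For general $K=\sum\lambda_i\psi_i\psi_i^*$, let $P=\sum B_i\psi_i\psi_i^*$, where the $B_i$ are independent Bernoulli$(\lambda_i)$ variables. Affinity in each $\lambda_i$ gives $\Psi(K+s\phi\phi^*)=\mathbb E\Psi(P+s\phi\phi^*)$ for all $s$, so (S1) follows by averaging.

Finally, diagonalize $K'-K$ and integrate (S1) along the segment from $K$ to $K'$. ∎

**Theorem 2.** *Let $X$ be a DPP on $\mathbb R^d$ whose kernel is a convolution with an integrable Fourier multiplier taking values in $[0,1]$. Let $\psi$ be a bounded measurable $\mathbb R^p$-valued function of the configuration in a fixed ball. Then*
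$$S_n=\frac1n\int_{B(R)}\psi(X-x)\,dx$$
*satisfies the LDP with speed $n$ and a good convex rate.*

*Proof.* Tile $\mathbb R^d$ by cubes of side $\ell$. Let $W$ be a union of tiles, with $|W|\sim n$, such that $S_n$ depends only on $X\cap W$. Let $K_W$ be the restricted kernel and $K_W^\ell$ its block-diagonal part. Under $K_W^\ell$, the tiles carry i.i.d. configurations.

Taking the square root of the multiplier, write $K=\int s_us_u^*\,du$, where $s_u=s(\cdot-u)$ and $s\in L^2$. Restricting each $s_u$ to the tile containing $u$ defines a block-diagonal operator $K''$. By Cauchy–Schwarz,
$$\|K_W-K_W''\|_1\le2|W|\,\|s\|_2\Big(\int|s(z)|^2\min(1,d\|z\|/\ell)\,dz\Big)^{1/2}.$$
Taking the block-diagonal part contracts the trace norm. Hence $\|K_W-K^\ell_W\|_1\le\varepsilon_\ell|W|$, with $\varepsilon_\ell\to0$.

Under $K_W^\ell$, the vector $nS_n$ is within $O(n/\ell)+o(n)$ of a sum of bounded i.i.d. vectors, one for each tile. By Cramér's theorem, this sum divided by $n$ satisfies an LDP with a convex rate $I_\ell$.

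If $q:\mathbb R^p\to\mathbb R$ is Lipschitz, then $nq(S_n)$ is a Lipschitz function of the configuration, uniformly in $n$. Lemma 1 and Varadhan's lemma give
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\Big|\frac1n\log\mathbb Ee^{nq(S_n)}-\sup(q-I_\ell)\Big|=0 .$$
Thus $n^{-1}\log\mathbb Ee^{nq(S_n)}$ converges. As $S_n$ is bounded, this extends to continuous $q$, and Bryc's theorem gives an LDP with a good rate $I$.

Taking $q=-L\|\cdot-y\|$ shows that $y\mapsto\inf_x\{I(x)+L\|x-y\|\}$ is a limit of convex functions. It increases to $I$ as $L\to\infty$, so $I$ is convex. ∎

From now on $X$ is the GDP restricted to $B(R)$, in coordinates where $\Sigma$ is diagonal.

## 3. The cost of overcrowding

**Lemma 3.** *(a) If $k\to\infty$ and $\operatorname{diam}D\le k^{o(1)}$, then $\log\mathbb E\binom{X(D)}k\le-(1-o(1))\Lambda(k)$.*

*(b) Fix distinct $p_1,\dots,p_m\in B(1/2)$. Let $D_{s,i}$ be a fixed number of disjoint axis-parallel cubes of fixed side, with $D_{s,i}$ within distance $O(r)$ of $Rp_s$. If $k_s=\sum_ik_{s,i}$ satisfies $n^{1/5}\le k_s=O(\sqrt n)$, then*
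$$\log\mathbb E\prod_{s,i}\binom{X(D_{s,i})}{k_{s,i}}\ge-(1+o(1))\sum_s\Lambda(k_s).$$

*Proof.* We use the classical expansion
$$\Phi(x-y)=\sum_{\alpha\in\mathbb N^d}e_\alpha(x)e_\alpha(y),\qquad e_\alpha(x)=\frac{(\Sigma^{-1/2}x)^\alpha}{\sqrt{\alpha!}}\,\Phi(x).$$
In particular $|e_\alpha|\le1$. List the multi-indices as $\alpha(1),\alpha(2),\dots$ by nondecreasing degree. Then $|\alpha(i)|\sim(d!\,i)^{1/d}$, so
$$\sum_{i\le k}\log\alpha(i)!\ \sim\ \log(k^{1/d})\sum_{i\le k}|\alpha(i)|\ \sim\ \Lambda(k).\tag{S2}$$

(a) By stationarity we may assume $D\subset B(\varrho)$, with $1\le\varrho=k^{o(1)}$. Put $w=k^{1/d}/\varrho^2\ge1$. From $x^j/j!\le e^x$ we get
$$\|e_\alpha\|^2_{L^2(D)}\le C\varrho^d\frac{(C\varrho^2)^{|\alpha|}}{\alpha!}\le e^{Ck^{1/d}}(2w)^{-|\alpha|}.$$
By Cauchy–Binet, $\mathbb E\binom{X(D)}k$ is the sum of the Gram determinants in $L^2(D)$ of all $k$-element subfamilies of $(e_\alpha)$. Hadamard's inequality bounds this sum by
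$$e^{Ck^{1+1/d}}\,w^{-\sum_{i\le k}|\alpha(i)|}\prod_\alpha(1+2^{-|\alpha|}).$$
The product is finite, and (S2) gives (a).

(b) Let $k=\sum k_s$. Index the $k$ integration variables by $q=(s,l)$ with $l\le k_s$, and let $D_q$ be the cube over which the $q$th variable ranges. Put $\alpha_q=\alpha(l)$ and $f_q=e_{\alpha_q}(\cdot-Rp_s)$. Averaging the $m$ expansions centered at the points $Rp_s$, and dropping terms, gives
$$\rho_k(\mathbf x)\ge m^{-k}\det[f_{q'}(x_q)]^2 .$$

Let $\chi_q$ be the orthonormal tensor Legendre polynomial of multidegree $\alpha_q$ on $D_q$, divided by $\Phi(\cdot-Rp_s)$. Then $\|\chi_q\|_{L^2(D_q)}\le e^{Cr^2}$. Applying Cauchy–Schwarz against $\prod\chi_q(x_q)$, we obtain
$$\int_{\prod D_q}\rho_k\ge m^{-k}e^{-Ckr^2}(\det Z)^2,\qquad Z_{qq'}=\int_{D_q}\chi_qf_{q'}.$$

All degrees are $O(k^{1/d})=O(\sqrt R)$. The entries of $Z$ are of three kinds.

- A monic Legendre polynomial of degree $j$ on an interval of fixed length has norm at least $c^{j+1}$. Hence $|Z_{qq}|\ge c^{|\alpha_q|+1}/\sqrt{\alpha_q!}\ge e^{-C\sqrt R\log R}$.
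- If $q\ne q'$ have the same index $s$, then $|Z_{qq'}|\le e^{Cr^2}$. By orthogonality, the entry vanishes unless $|\alpha_{q'}|>|\alpha_q|$.
- If their indices $s$ differ, then $|Z_{qq'}|\le e^{-cR^2}$.

Multiply $Z_{qq'}$ by $e^{R(|\alpha_q|-|\alpha_{q'}|)}$. This preserves the determinant and the diagonal, and makes every other entry at most $e^{-R/2}$. By diagonal dominance, $|\det Z|\ge2^{-k}\prod|Z_{qq}|$.

Now (b) follows from (S2), since $k^{1+1/d}$, $kr^2$ and $\log k!$ are all $o(\Lambda(k))$. ∎

## 4. Control of the bulk

For $D\subset B(R-r)$, define $T_D$ and $T_D^M$ by restricting the outer sum to $x\in D$.

**Lemma 4.** *The limit $V$ in (1) exists. For fixed $H$ we have $\operatorname{Var}\langle H,T_D\rangle\le Cr^{2d}|D|$. For cubes or balls of diameter $\gg r$, this variance equals $r^{2d}|D|(V(H)+o(1))$. If $r$ is constant, $V$ is positive definite. If $r\to\infty$, then*
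$$V(H)=4(1-2^{-d/2})\Big(\frac{|B(1)|\operatorname{tr}H}{d+2}\Big)^2 .$$

*Proof.* Let $f(z)=\langle H,F(z/r)\rangle$. Expand the variance over pairs $(x,y)$ and $(x',y')$, with $x,x'\in D$, according to the number of points they share. Dropping the constraint $x'\in D$ gives $|D|\,\mathcal C(f,f)$, where
$$\begin{aligned}\mathcal C(f,f')=\int f'(z)\Big[&2f(z)\rho_2(0,z)+4\int f(y)\rho_3(0,z,y)\,dy\\&+\iint f(y-y')\big(\rho_4(0,z,y,y')-\rho_2(0,z)\rho_2(y,y')\big)\,dy\,dy'\Big]dz .\end{aligned}$$
Every term of $\rho_4-\rho_2\rho_2$ contains a factor $\Phi$ joining the two pairs. The integrals of the absolute values are therefore $O(r^{2d})$. The part with $\|x-x'\|>2r+s$ is $O(r^{2d}e^{-cs^2})$. This proves the variance statements, with $V(H)=\lim r^{-2d}\mathcal C(f,f)$.

If $r\to\infty$, the $\rho_3$ term contributes $4(\int f)^2+O(r^d)$. The four transpositions joining the two pairs contribute $-4(\int f)^2\int\Phi^2$, and $\int\Phi^2=2^{-d/2}$. All other terms are $O(r^d)$. This gives the formula for $V$.

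Now let $r$ be constant. As a limit of covariances, $\mathcal C$ is positive semidefinite on even, bounded, compactly supported functions. If $\mathcal C(f,f)=0$, the even part of the bracket must therefore vanish almost everywhere. Its last two terms are continuous in $z$, while the first jumps across $\|z\|=r$ unless $H=0$. ∎

Partition space into half-open cubes of side $r/\sqrt d$, called *cells*. Two points in the same cell are at distance less than $r$, so a cell contains at most $M$ uncrowded points. A ball of radius $r$ meets at most $c_0=c_0(d)$ cells. It follows that $T_D^M$ is $CM^2$-Lipschitz. Moreover,
$$T^M\preceq T,\qquad\|T-T^M\|\le\mathcal R:=\sum_{x\text{ crowded}}X(B(x,r)).$$

**Lemma 5.** *Suppose that the integer $M\to\infty$ and $\theta>0$ satisfy $M=o(n)$, $\theta M^3\to0$ and $r+\log(1/\theta)=M^{o(1)}$. Then, for each $H$,*
$$\log\mathbb Ee^{\theta\langle H,T^M-\mathbb ET\rangle}=n\theta^2r^{2d}\big(\tfrac12V(H)+o(1)\big).\tag{S3}$$
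*Under the law tilted by $e^{\theta\langle H,T^M\rangle}$, we have $\mathcal R\le ne^{-M}$ with probability tending to one.*

*Proof.* The exponent of the tilt is eventually $1$-Lipschitz. By (F4), the tilted $k$-point correlations are at most $e^{2k}$. Since $(N+1)\mathbf 1\{N\ge M\}\le(M+1)\binom NM$, the tilted mean of $\mathcal R$ is at most
$$n(M+1)e^{2M+2}|B(r)|^M/M!\le ne^{-2M}.$$
This proves the last assertion. With $H=0$ it also gives $\|\mathbb ET-\mathbb ET^M\|=o(n\theta)$, so we may center $T^M$ at its own mean.

Let $\ell=M^{1/d}$. Cut each axis into intervals of alternating lengths $\ell$ and $\sqrt\ell$, and intersect the product boxes with $B(R-r)$. The boxes fall into $2^d$ types. The type with all sides long has total volume $n-o(n)$.

For each box $D$, we have $\|T_D^M\|\le CM^3$. By (F1) and Cauchy–Schwarz,
$$\mathbb E\|T_D-T_D^M\|^2\le CM^4\big(M|B(r)|^M/M!\big)^{1/2}\le e^{-M}.\tag{S4}$$

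The variable $T_D^M$ depends only on the points in the $r$-neighborhood $D^+$ of $D$. For boxes of the same type, these neighborhoods are at least $\sqrt\ell/2$ apart. Writing $\Phi=s*s$ with $s$ Gaussian, we get
$$\|\mathbf 1_{D_1^+}K\mathbf 1_{D_2^+}\|_1\le\int\|\mathbf 1_{D_1^+}s_u\|_2\,\|\mathbf 1_{D_2^+}s_u\|_2\,du\le CMe^{-c\operatorname{dist}(D_1^+,D_2^+)^2}.$$
By Lemma 1, treating the boxes of one type as independent changes their log-Laplace transform by $O(ne^{-c\ell})=o(n\theta^2)$.

Let $Z_i$ be the centered sum of $\langle H,T_D^M\rangle$ over the boxes of type $i$. Since $\theta M^3\to0$, a Taylor expansion in each box gives, for fixed real $b$,
$$\log\mathbb Ee^{b\theta Z_i}=(1+o(1))\frac{b^2\theta^2}2\sum_D\operatorname{Var}\langle H,T_D^M\rangle+o(n\theta^2).$$
By (S4) and Lemma 4, this equals $n\theta^2r^{2d}(b^2V(H)/2+o(1))$ for the long type $i=0$. It is $o(n\theta^2r^{2d})$ for every other type.

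Let $Z=\sum_iZ_i$. Hölder's inequality, with an exponent $p>1$ on $Z_0$, gives the upper bound in (S3) as $p\downarrow1$. Applying it to $Z_0/p=Z/p-\sum_{i\ne0}Z_i/p$ gives the lower bound. ∎

## 5. Control of the droplets

**Lemma 6.** *Let $P$ be an orthogonal projection of rank $j\ge1$. Then $\langle P,\mathcal T(\mu)\rangle\le\frac j{j+1}|\mu|^2$. Consequently,*
$$J(A)\ge\Big(\frac{j+1}j\langle P,A\rangle\Big)^\gamma,\qquad J(sP)=((j+1)s)^\gamma .$$
*The function $J$ is continuous on $\{A\succeq0\}$ and has compact sublevel sets.*

*Proof.* We use the merging argument of Motzkin and Straus [14]. If two atoms are at distance at least $1$, then $\mathcal T(\mu)$ is affine under transfers of mass between them. One of them can thus absorb the other without decreasing $\langle P,\mathcal T(\mu)\rangle$.

We may therefore assume that the support has diameter less than $1$. Then $\langle P,\mathcal T(\mu)\rangle$ is $2|\mu|^2$ times the variance of $Px$ under $\mu/|\mu|$. By Jung's theorem, the projected support lies in a ball of squared radius $j/(2j+2)$. This proves the first claim.

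The lower bound on $J$ follows from $\sum|\mu_s|^{2\gamma}\ge(\sum|\mu_s|^2)^\gamma$. Equal masses at the vertices of a regular $j$-simplex of side $b<1$ in the range of $P$ give $\mathcal T(\mu)=b^2|\mu|^2P/(j+1)$. Letting $b\uparrow1$ evaluates $J(sP)$. Finally, $J(A)\le J(A')+J(\|A-A'\|I_d)$ gives continuity. ∎

**Lemma 7.** *Fix $A\succeq0$ and $\delta>0$. Let $\sqrt n\le a=O(n)$ and $M=O(n^{1/30})$. For large $n$ and every Borel set $\mathcal S$ of matrices,*
$$\mathbb P\big(\operatorname{dist}(T-aA,\mathcal S)\le\delta a\big)\ge e^{-(J(A)+\delta)\Lambda(\sqrt a)}\;\mathbb P(T\in\mathcal S,\ \mathcal R=0).$$

*Proof.* We first produce $A$ exactly. Choose measures with $\sum\mathcal T(\mu_s)\succ A$ and $\sum|\mu_s|^{1+1/d}<J(A)+\delta/2$. Spread each atom over a small ball, which preserves the strict inequality. For $\|Z\|_{\rm op}\le1$, the matrix
$$\mathcal M(Z)=\sum_s\iint(x-y)(x-y)^\top\mathbf 1\{\|Z(x-y)\|<1\}\,d\mu_s(x)d\mu_s(y)$$
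is continuous in $Z$ and satisfies $\mathcal M(Z)\succ A$. Hence $Z\mapsto A^{1/2}\mathcal M(Z)^{-1/2}$ maps the unit ball continuously into itself. By Brouwer's theorem it has a fixed point $Z$. The images of the $\mu_s$ under $Z$ have total $\mathcal T$ equal to $Z\mathcal M(Z)Z^\top=A$.

These images give no mass to pairs at distance exactly $1$. We may therefore approximate them by measures $\sum_im_{s,i}\delta_{z_{s,i}}$ of the same masses, with no two atoms at distance $1$, whose total $\mathcal T$ is within $\delta/4$ of $A$.

Fix distinct $p_s\in B(1/2)$. Let $D_{s,i}$ be a cube of small fixed side centered at $Rp_s+rz_{s,i}$. Put $k_{s,i}=\lfloor m_{s,i}\sqrt a\rfloor$ and $k=\sum k_{s,i}$. Any configuration $\mathbf x$ with $k_{s,i}$ points in each $D_{s,i}$ satisfies $\|T(\mathbf x)-aA\|\le\delta a/2$.

Use the coupling in (F4). If $X$ has no crowded point, every ball of radius $r$ contains $O(M)$ of its points. Therefore
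$$T(X^{\mathbf x})=T(X)+T(\mathbf x)+O(kM),\qquad kM=o(a),$$
and $X^{\mathbf x}$ has at most $2k$ points in the cubes.

Let $\mathcal A$ be the event on the left of the statement, intersected with the event that the cubes contain at most $2k$ points. Put $\Pi=\prod\binom{X(D_{s,i})}{k_{s,i}}$. Then
$$4^k\,\mathbb P(\mathcal A)\ge\mathbb E[\Pi\mathbf 1_{\mathcal A}]\ge\mathbb E[\Pi]\;\mathbb P(T\in\mathcal S,\ \mathcal R=0).$$
Lemma 3(b) completes the proof. ∎

## 6. Deviations of the matrix and its spectrum

**Theorem 8.** *Let $t$ be admissible, and suppose that $v_G/v\to g$ and $v_D/v\to h$. Then $(\Sigma_r-\hat\Sigma)/t$ satisfies the LDP with speed $v$ and the good rate (2).*

*Proof.* Put $a=|B(R-r)|t/r^2$, so that the variable in question is $(T-\mathbb ET)/a$. We have $\sqrt n\ll a=O(n)$, $v_G\sim a^2/(nr^{2d})$ and $v_D\sim\Lambda(\sqrt a)$. The rate (2) is good because it is the infimal convolution of two good rates.

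*The bulk.* Take $M=\lceil n^{1/30}\rceil$ and $\theta=v/a$. Since $\gamma\le3/4$, we have $1/a\le\theta\le n^{-1/9}$, so Lemma 5 applies. For $G=(T^M-\mathbb ET)/a$, it gives
$$v^{-1}\log\mathbb Ee^{v\langle H,G\rangle}\to V(H)/(2g).$$
By Gärtner–Ellis, $G$ satisfies the LDP with rate $gQ$.

*Lower bound.* Every $G_0$ with $gQ(G_0)<\infty$ is the gradient of $V/(2g)$ at some $H$. Under the corresponding tilt, $G\to G_0$ in probability. Since $ne^{-M}<1$, Lemma 5 also gives $\mathcal R=0$ with tilted probability tending to one. Undoing the tilt, we obtain, for every $\delta>0$,
$$\liminf v^{-1}\log\mathbb P(\|G-G_0\|<\delta,\ \mathcal R=0)\ge-gQ(G_0).$$
On this event $T=T^M$. This proves the lower bound when $h=\infty$. When $h<\infty$, Lemma 7 adds any $A\succeq0$ at cost $hJ(A)$.

*Isolating the droplets.* Fix $\delta,\varepsilon>0$. Call a cell $D$ *heavy* if $X(D)>\varepsilon\sqrt a$. All its points are then crowded. Let $aA$ be the contribution to $T$ of the pairs with both points in heavy cells. Define
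$$W=\sum_{\text{cells }D}w(X(D)),\qquad w(k)=k\min(k,\varepsilon\sqrt a)\,\mathbf 1\{k>M/c_0\}.$$

Consider a pair $(x,y)$ counted in $T$ but in neither $T^M$ nor $aA$. Assign it to the fullest cell $D$ that meets $B(x,r)$. Since $x$ is crowded, $X(D)>M/c_0$. The cells of $x$ and $y$ lie within distance $2r$ of $D$, each contains at most $X(D)$ points, and one of them is not heavy. So at most $Cw(X(D))$ pairs are assigned to $D$, and
$$\big\|(T-\mathbb ET)/a-G-A\big\|\le CW/a.\tag{S5}$$

Over $k>M/c_0$, the ratio $\Lambda(k)/w(k)$ is smallest at $k=\varepsilon\sqrt a$. Thus $s=\frac14\varepsilon^{1/d-1}v_D/a$ satisfies $sw(k)\le\Lambda(k)/2$ for large $n$. Lemma 3(a) gives $\mathbb P(X(D)\ge k)\le e^{-3\Lambda(k)/4}$ for these $k$, so $\mathbb Ee^{sw(X(D))}\le1+n^{-2}$. There are $O(n)$ cells. By (F2), the event $\Omega=\{W\le\delta a\}$ satisfies
$$\mathbb P(\Omega^c)\le2\exp\big(-\tfrac14\delta\varepsilon^{1/d-1}v_D\big).\tag{S6}$$

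Join two heavy cells if they are within distance $r$ of each other. Let $D_s$ be the resulting clusters, and put
$$k_s=X(D_s),\qquad\mu_s=a^{-1/2}\sum_{x\in X\cap D_s}\delta_{x/r},\qquad\Xi=\sum_s|\mu_s|^{1+1/d}.$$
Then $A\preceq\sum\mathcal T(\mu_s)$, so $J(A)\le\Xi$.

*Decoupling.* On $\Omega$, the heavy cells contain at most $\delta\sqrt a/\varepsilon$ points in total. Their number is thus bounded, each cluster has diameter $O(r)$, and $(D_s,k_s)_s$ takes $n^{O(1)}$ values.

Fix one such value and a closed set $\mathcal F$. Passing from $X$ to $X^{\mathbf x}$ in (F4) changes $G$ by $O(M^2/\sqrt a)=o(1)$. By (F4), (F1) and Lemma 3(a),
$$\mathbb P\big(G\in\mathcal F,\ X(D_s)\ge k_s\text{ for all }s\big)\le e^{-(1-o(1))\sum\Lambda(k_s)}\;\mathbb P\big(\operatorname{dist}(G,\mathcal F)\le o(1)\big).$$
Since $\log n=o(v_D)$, a union bound gives, for $y>0$,
$$\limsup v^{-1}\log\mathbb P(\Omega,\ G\in\mathcal F,\ \Xi\ge y)\le-hy-\inf_{\mathcal F}gQ.\tag{S7}$$
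For $y=0$, this follows from the LDP for $G$.

*Upper bound.* Let $\mathcal S$ be closed, and let $\mathcal S'$ be its closed $C\delta$-neighborhood. By (S5), on $\Omega$ the event $(T-\mathbb ET)/a\in\mathcal S$ implies $G+A\in\mathcal S'$.

If $h=\infty$, then (S7) with $y=\varepsilon^{1+1/d}$ shows that the presence of a heavy cell has infinite rate. Otherwise $A=0$, and the LDP for $G$ applies.

If $h<\infty$, split the bounded range of $\Xi$ on $\Omega$ into intervals $[y,y+\delta]$. For each of them, apply (S7) to
$$\mathcal F=\mathcal S'-\{A'\succeq0:\ J(A')\le y+\delta\}.$$
Each resulting event has rate at least $\inf_{\mathcal S'}I-h\delta$.

Finally, let $\varepsilon\to0$, which removes $\Omega^c$ by (S6), and then let $\delta\to0$. ∎

**Theorem 9.** *For every $\Sigma$ and fixed $t>0$, (3) holds. If $2\pi\Sigma=I_d$ and $t$ is admissible, then (4) holds for $1\le j\le d$. If in addition $t\to0$ and $r=t^{-o(1)}$, then (5) holds.*

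*Proof.* For fixed $t$ we have $g=\infty$ and $h=1$. By Lemma 6,
$$J(A)\ge(2\|A\|_{\rm op})^\gamma,\quad\text{with equality when $A$ has rank one.}\tag{S8}$$
This gives (3).

For (4), pass to a subsequence along which $g$ and $h$ exist. The event says that $S=(\Sigma_r-\hat\Sigma)/t$ has at least $j$ eigenvalues that are at least $1$. Let $P$ project onto $j$ corresponding eigenvectors. If $S=G+A$ and $s=\langle P,A\rangle/j$, then
$$Q(G)\ge\frac{(1-s)_+^2}{2V(P/j)},\qquad J(A)\ge((j+1)s)^\gamma .$$

For $s\in[0,1]$, both bounds are attained by $A=sP$ and $G=(1-s)\nabla V(P/j)/(2V(P/j))$. By rotation invariance, this $G$ acts as the scalar $1-s$ on the range of $P$, so $G+A$ belongs to the event. Multiplying it by a factor slightly above $1$ moves it into the interior.

The event and its interior therefore have the same rate,
$$\min_{0\le s\le1}\Big\{\frac{g(1-s)^2}{2V(P/j)}+h((j+1)s)^\gamma\Big\}.$$
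This is also the limit of the right side of (4) divided by $v$.

For (5), apply Lemma 5 with $\theta=a/(nr^{2d})$ and $M=\lceil t^{-1/4}\rceil$. Then $(T^M-\mathbb ET)/a$ satisfies the LDP with speed $v_G$ and rate $Q$. The preceding computation with $A=0$ and reversed sign gives (5) for $\hat\Sigma^M$.

The upper bound on the probability passes to $\hat\Sigma$ because $\hat\Sigma\preceq\hat\Sigma^M$. The lower bound passes because, under each tilt, $\|T-T^M\|\le ne^{-M}=o(a)$ with probability tending to one. ∎

**Corollary 10.** *Under the assumptions of the section on the spiked model, (6), (7) and (8) hold.*

*Proof.* By Theorem 8, $2^{-d/2-1}\Sigma-\hat\Sigma$ satisfies the LDP with speed $\Lambda(\sqrt n/r)$. Its rate is $J$ on $\{A\succeq0\}$ and infinite elsewhere. By (S8), it suffices to find the least value of $\|A\|_{\rm op}$ that causes an error, and to approach it by rank-one matrices in the interior of the error event.

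Under $\mathbb P_0$, we have $\|s_0I_d-A\|_{\rm op}\ge\kappa$ exactly when $\|A\|_{\rm op}\ge\kappa+s_0$. Under $\mathbb P_u$, acceptance requires $u^\top Au\ge s_1-\kappa$, and $A=(s_1-\kappa+\delta)uu^\top$ suffices. This gives (6).

Put $\Delta=s_1-s_2$. Suppose that a leading unit eigenvector $w$ of $\Delta uu^\top-A$ makes an angle $\psi>0$ with $u$. Write $u=w\cos\psi+w'\sin\psi$, with $w'$ a unit vector orthogonal to $w$. Then
$$2w^\top Aw'=\Delta\sin2\psi,\qquad w'^\top Aw'-w^\top Aw\ge-\Delta\cos2\psi .$$
So the eigenvalue gap of $A$ compressed to this plane is at least $\Delta\sin(\min(2\psi,\pi/2))$. Since $A\succeq0$, so is $\|A\|_{\rm op}$.

For $\psi<\pi/4$, the matrix $A=\frac12\Delta\sin(2\psi)(w+w')(w+w')^\top$ attains the bound and makes $w$ a simple leading eigenvector. For $\varphi\ge\pi/4$, use $A=(\Delta+\delta)uu^\top$. This gives (7).

Finally, (8) follows from Chernoff's bound and (S3) with $\theta=n^{-4\varepsilon}$, applied to each entry. ∎

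## 7. The shape of the droplet

**Theorem 11.** *Let $2\pi\Sigma=I_d$, let $t$ be admissible with $v_D=o(v_G)$, and put $k=\sqrt{(j+1)nt}/r$. Fix $\eta\in(0,1/2)$. Conditionally on $\hat\lambda_j\le\sigma_r-t$, the following holds with probability tending to one. There is a regular simplex of side $r$, with vertices $z_0,\dots,z_j$, such that each of the sets*
$$B(z_0,\eta r)\cup B(z_0',\eta r),\quad B(z_1,\eta r),\quad\dots,\quad B(z_j,\eta r)$$
*contains between $(1-\eta)k/(j+1)$ and $(1+\eta)k/(j+1)$ points. Here $z_0'$ is the reflection of $z_0$ through the center of the opposite face.*

*Proof.* Put $b=j/(j+1)$. In the proof of Theorem 8, take $\delta$ small and then $\varepsilon\le\delta$ small enough. Set $\nu_s=\mu_s/\sqrt{j+1}$. Compare (S5)–(S7) with (4). With conditional probability tending to one, some projection $P$ of rank $j$ satisfies
$$\sum_s\langle P,\mathcal T(\nu_s)\rangle\ge b-C\delta,\qquad\sum_s|\nu_s|^{2\gamma}\le1+C\delta .$$
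Lemma 6 gives $\sum|\nu_s|^2\ge1-C\delta$. Since $\gamma<1$, the largest cluster has $|\nu_1|=1+O(\delta)$, and $\sum_{s>1}|\nu_s|^2=O(\delta)$. Thus $\nu_1$ nearly attains equality in Lemma 6. In any ball of radius $O(r)$, the other clusters and the non-heavy cells contribute $O(\sqrt\delta\,k)$ points.

It remains to study finitely supported probability measures $\nu^i$ with $\langle P,\mathcal T(\nu^i)\rangle\to b$, where $P$ is fixed by a rotation. We show that, after translations, a subsequence converges weakly to a measure of the stated form.

*Compactness.* Let $\omega(z)=\|Pz\|^2\mathbf 1\{\|z\|\le1\}$ and $\mathcal E(\nu)=\iint\omega(x-y)\,d\nu\,d\nu$. By discretizing and shrinking slightly, Lemma 6 extends to $\mathcal E(\nu)\le b|\nu|^2$ for all finite measures.

Since $\mathcal E(\nu^i)$ is at most the largest mass of a closed unit ball, suitable translates converge vaguely along a subsequence to a measure $\nu$ of mass $m>0$. Splitting along a distant annulus of small mass gives $b\le bm^2+b(1-m)^2$, so $m=1$. Upper semicontinuity then gives $\mathcal E(\nu)=b$.

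*Reduction to simplices.* In the merging argument, choose the surviving atom with probability proportional to its mass. This preserves both the measure and $\mathcal T$ in expectation. The resulting random measures are tight because their means are. Passing to the limit, $\nu$ is a mixture of probability measures $\sigma$ with diameter at most $1$ and $\mathcal E(\sigma)=b$.

Lim and McCann [15] proved that, among laws on $\mathbb R^j$ whose support has diameter at most $1$, the variance is maximal only for the uniform law on the vertices of a regular unit simplex. Apply this to the projection of $\sigma$. The diameter constraint then forces $\sigma$ itself to be such a law, on a simplex parallel to the range of $P$.

*The support.* For each such $\sigma$, the inequality $\mathcal E(\sigma+s\delta_x)\le b(1+s)^2$ gives $\omega*\sigma\le b$ everywhere. The average of $\int\omega*\sigma\,d\nu$ over the mixture is $\mathcal E(\nu)=b$. Hence some $\sigma$, with vertices $z_0,\dots,z_j$ centered at $0$, satisfies
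$$\sum_i\omega(x-z_i)=j\qquad\text{for $\nu$-almost every }x.$$

If such an $x$ is within distance $1$ of at most $j$ vertices, then $j$ terms of the sum equal $1$. So $x$ is a vertex $z_i$ or its reflection $z_i'=-(1+2/j)z_i$.

If $x$ is within distance $1$ of all the vertices, the identity puts $Px$ on the circumsphere. The inequalities $\|Px-z_i\|\le1$ then put $Px$ in the simplex. So $Px$ is a vertex, and the distance constraint forces $x=Px$.

*The masses.* Let $p_i'=\nu(\{z_i'\})$ and $q_i=\nu(\{z_i,z_i'\})$. The distances $\|z_i-z_i'\|$ and $\|z_i'-z_l'\|$, for $i\ne l$, exceed $1$. Therefore
$$b=\mathcal E(\nu)=1-\sum_iq_i^2-\sum_{i\ne l}p_i'p_l'.$$
This forces $q_i=1/(j+1)$ for every $i$, and allows at most one nonzero $p_i'$. ∎

## 8. Deviations of volume order

**Theorem 12.** *Let $r$ be constant. Then $\hat\Sigma$ satisfies a weak LDP with speed $n$ and a convex lower semicontinuous rate. The rate is finite exactly when $S\preceq\frac{|B(1)|r^{d+2}}{d+2}I_d$, and it vanishes exactly when $S\preceq\Sigma_r$. For each $t>0$ there is $c>0$ such that, for large $n$,*
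$$\mathbb P\big(\lambda_{\max}(\hat\Sigma-\Sigma_r)\ge t\big)\le e^{-cn}.$$

*Proof.* It suffices to treat $T/n$. For fixed $M$, the matrix $T^M$ differs by $O(R^{d-1})$ from the spatial integral of the translates of $T^M_{[0,1]^d}$. By Theorem 2, $T^M/n$ satisfies the LDP with a good convex rate $I_M$.

Let $p_M(H)=\lim n^{-1}\log\mathbb Ee^{-\langle H,T^M\rangle}$. By Varadhan's lemma and the minimax theorem,
$$\mathcal I_M(Y):=\min_{Y'\preceq Y}I_M(Y')=\sup_{H\succeq0}\{-\langle H,Y\rangle-p_M(H)\}.$$
Since $T^M$ increases with $M$, so does $\mathcal I_M$. The limit $\mathcal I$ is convex, lower semicontinuous and nonincreasing in $Y$.

*Upper bound.* For compact $\mathcal S$, the relation $T^M\preceq T$ shows that $\{T/n\in\mathcal S\}$ has rate at least $\inf_{\mathcal S}\mathcal I_M$. By compactness, this increases to $\inf_{\mathcal S}\mathcal I$.

*Deleting points.* As in the Poisson case [11], we must remove crowded points at small cost. Let $K$ be the kernel restricted to $B(R)$. Since $\Phi\ge0$, we have $\operatorname{tr}K^l\le n\Phi^{*l}(0)=nl^{-d/2}$, and in particular $\|K\|_{\rm op}<1$. The Janossy densities of $X$ are $\det(I-K)\det[L(x_i,x_j)]$, where $L=K(I-K)^{-1}$ [7].

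For an event $\mathcal A$ and $\delta\in(0,1)$, let $\mathcal A_\delta$ be the event that deleting at most $\delta n$ points leads to $\mathcal A$. Fischer's inequality gives
$$\mathbb P(\mathcal A_\delta)\le\delta^{-\delta n}\,\mathbb E\sum_{X'\subset X}\mathbf 1_{\mathcal A}(X')\,\delta^{|X\setminus X'|}\le\delta^{-\delta n}\det(I+\delta L)\,\mathbb P(\mathcal A).$$
Moreover,
$$\log\det(I+\delta L)=\sum_{l\ge1}\frac{1-(1-\delta)^l}l\operatorname{tr}K^l\le n\sum_{l\ge1}\frac{1-(1-\delta)^l}{l^{1+d/2}}.$$
Hence $\mathbb P(\mathcal A_\delta)\le e^{n\epsilon(\delta)}\mathbb P(\mathcal A)$, where $\epsilon(\delta)\to0$ as $\delta\to0$.

*Lower bound.* Let $\mathcal I(Y)<\infty$. The number of crowded points is at most $C\sum_DX(D)\mathbf 1\{X(D)>M/c_0\}$, where the sum is over cells. By (F1), (F2) and Chernoff's bound, for $M$ large it exceeds $\delta n$ with probability at most $e^{-n(\mathcal I(Y)+1)}$.

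On the other hand, $T^M\preceq n(Y+\delta I_d)$ has probability at least $e^{-n\mathcal I(Y)-o(n)}$. Deleting the crowded points leaves a configuration $X'$ with no crowded point and with $T(X')\preceq T^M(X)$. Therefore
$$\mathbb P\big(T\preceq n(Y+\delta I_d),\ \mathcal R=0\big)\ge e^{-n(\mathcal I(Y)+\epsilon(\delta)+o(1))}.$$

Cover $\{0\preceq Y'\preceq Y+\delta I_d\}$ by finitely many $\delta$-balls, with centers $Y_i$ in this set. Apply Lemma 7 to the likeliest ball, with $a=n$ and $A=Y+\delta I_d-Y_i$. Since $\Lambda(\sqrt n)=o(n)$, the same lower bound holds for $\mathbb P(\|T/n-Y\|\le C\delta)$. Letting $\delta\to0$ proves the weak LDP.

*Domain and zero set.* The probability that $X$ is empty is $\det(I-K)\ge e^{-Cn}$, so $\mathcal I(0)<\infty$. By monotonicity and $T\succeq0$, the rate $\mathcal I$ is finite exactly on $\{Y\succeq0\}$. Jensen's inequality applied to $p_M$ gives $\mathcal I(Y)=0$ for $Y\succeq\lim\mathbb ET/n$.

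Finally, Lemma 5 allows $\theta$ to tend to zero arbitrarily slowly. So for each sufficiently small fixed $\theta$, with $M=\lceil\theta^{-1/4}\rceil$, the left side of (S3) is at most $Cn\theta^2$ for large $n$, with $C$ independent of $\theta$. Chernoff's bound then gives, for each $t>0$, constants $M$ and $c$ such that
$$\mathbb P(\|T^M-\mathbb ET\|\ge tn)\le e^{-cn}.$$
Since $T\succeq T^M$, this proves the last assertion of the theorem. Together with the lower bound, it shows that $\mathcal I$ has no other zeros. ∎
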